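# From convex bodies to the sphere: Which semialgebraic constraints have a benign analytic parametrization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hadamard map $z\mapsto z\odot z$ sends the sphere onto the simplex, and it is *benign*: for every smooth objective, second-order stationary points on the sphere are mapped to stationary points on the simplex. We determine which compact convex semialgebraic sets have a parametrization of this kind. The criterion is pointwise. Each normal cone must be defined by a linear matrix inequality of bounded size whose violation is at most the square root of the Frank–Wolfe gap. This condition is necessary for a benign $C^4$ parametrization by any manifold, and sufficient for a benign real-analytic, semialgebraic parametrization by a sphere. Replacing the square root by a cube root gives the criterion for parametrizations with Lipschitz Hessian. We make both criteria explicit in the plane. For $1<p<\infty$, the $\ell_p$ ball in dimension at least two has a benign analytic parametrization by a sphere exactly when $p$ is rational and $p\ge 4/3$. These are existence results, and the dimension of the sphere can be very large.

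## 1 Introduction

Let $K\subset\mathbb R^n$ be a *convex body*, that is, a compact convex set with nonempty interior. Lower-dimensional sets are treated within their affine hulls. We study the problem

$$\operatorname*{minimize}_{x\in K}\ f(x), \tag{P}$$

where $f$ is of class $C^2$. The *gap* at $x\in K$ in the direction $w$ is

$$\gamma_x(w)=\langle w,x\rangle-\min_{x'\in K}\langle w,x'\rangle\ \ge 0 .$$

The point $x$ is *stationary* for (P) if its Frank–Wolfe gap $\gamma_x(\nabla f(x))$ vanishes. We use the same notion of stationarity on other compact convex sets.

A *parametrization* of $K$ is a $C^2$ map $\varphi$ from a finite-dimensional manifold $\mathcal M$ without boundary onto $K$. It replaces (P) by

$$\operatorname*{minimize}_{z\in\mathcal M}\ g(z):=f(\varphi(z)). \tag{Q}$$

A point $z$ is *second-order stationary* if $\operatorname{grad}g(z)=0$ and $\operatorname{Hess}g(z)\succeq0$. This property does not depend on the metric and is inherited by submanifolds through $z$. We call $\varphi$ *benign* if, for every $f$, it maps second-order stationary points of (Q) to stationary points of (P). For convex $f$, every second-order stationary point of (Q) is then a global minimizer.

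Li, McKenzie and Yin (2021) proved that the Hadamard map from the sphere to the simplex is benign, and they treated several related polytopes in the same way. We ask which constraint sets can be traded for a sphere in this manner, if any analytic map is allowed.

**Theorem (informal).** *For a semialgebraic convex body $K$, the following are equivalent.*

- *$K$ has a benign $C^4$ parametrization by some manifold.*
- *At every $x\in K$, the cone $\{w:\gamma_x(w)=0\}$ is defined by a linear matrix inequality, of size bounded independently of $x$, which unit vectors $w$ violate by at most $\sqrt{\gamma_x(w)}$.*
- *$K$ has a benign real-analytic, semialgebraic parametrization by a sphere.*

All obstructions are therefore visible at single points of $K$, apart from the common bound on the size. Once four derivatives are available, analyticity and a spherical domain impose no further condition on $K$.

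Below four derivatives the answer changes. For the $\ell_p$ ball with rational $p>1$, the threshold is $p\ge4/3$ for analytic parametrizations and $p\ge6/5$ for parametrizations with Lipschitz Hessian. The latter is the regularity assumed in the standard analysis of perturbed Riemannian gradient descent.

**Notation.** We write $B$ for the closed Euclidean unit ball of $\mathbb R^n$, $\Delta_J$ for the probability simplex in $\mathbb R^J$, and $\odot$ for the entrywise product. A *pencil of size $m$* is a linear map $A$ from $\mathbb R^n$ to the real symmetric $m\times m$ matrices. Its adjoint is defined by $\langle w,A^*U\rangle=\operatorname{tr}(A(w)U)$. A map is *Nash* if it is real-analytic and has a semialgebraic graph. On a closed cube, this means that it extends to a Nash map on a neighborhood.

**Semialgebraic calculus.** We use the following facts. For (S1)–(S4), see Bochnak, Coste and Roy (1998, Chapter 2) and van den Dries (1998, Chapters 3 and 6). Fact (S5) is a standard consequence of resolution of singularities, and we derive it in the appendix.

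- **(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map has a finite partition into locally closed semialgebraic sets on each of which the map is continuous.
- **(S3)** A continuous semialgebraic function on a compact set has a continuous semialgebraic extension to the ambient space.
- **(S4)** (Łojasiewicz inequality.) Let $F_1,F_2\ge0$ be continuous semialgebraic functions on a compact set. If $F_1$ vanishes wherever $F_2$ does, then $F_1^N\le CF_2$ for some integer $N\ge1$ and some $C>0$.
- **(S5)** A nonempty compact semialgebraic set is a finite union of images of a cube $[0,1]^k$ under Nash maps.

## 2 Prior and Related Work

**Squared variables.** We will use the following result.

> **(H)** (Li, McKenzie and Yin, 2021, Theorem 1.) Let $F$ be $C^2$, and let $v$ be a second-order stationary point of $v\mapsto F(v\odot v)$ on the unit sphere of $\mathbb R^J$. Then $\lambda=v\odot v$ is stationary for $F$ on $\Delta_J$. Moreover, $u^\top\nabla^2F(\lambda)u\ge0$ whenever $\sum_ju_j=0$ and $\operatorname{supp}u\subset\operatorname{supp}\lambda$.

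Ding and Wright (2023) study squared slack variables in nonlinear programs, and Kumar et al. (2026) study products of simplices. Tang and Toh (2024) treat general polyhedra in standard form, where squaring yields a variety that may be singular.

**General parametrizations.** Our benign maps are the lifts with the "$2\Rightarrow1$" property of Levin, Kileel and Boumal (2022). Those authors characterize this property for a *given* lift and construct examples by fiber products. They also raise the question of obstructions that exclude *every* lift of a given set. Theorem 1 answers that question, for the $2\Rightarrow1$ property, in the class of compact convex semialgebraic sets. Surjective Nash maps onto semialgebraic sets are studied by Carbone and Fernando (2024), with no requirement on the optimization landscape.

**Ideas used in the proof.** Moving a component of zero weight at no cost, and then activating it, is familiar from overparametrized neural networks (Haeffele and Vidal, 2017; Venturi, Bandeira and Bruna, 2019). That argument gives a nonincreasing escape path, which does not exclude second-order stationary points. We add a small analytic term that forces idle components to near-optimal positions. Lemma 4 uses the rank-deficiency argument for matrix factorizations (Burer and Monteiro, 2005; Journée et al., 2010). The exponents in Section 6 reflect the square-root loss in error bounds for degenerate linear matrix inequalities (Sturm, 2000).

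## 3 Landscape Analysis

**Definition 1.** A pencil $A$ is a *certificate* at $x\in K$ if

- **(C1)** $A(w)\succeq0$ implies $\gamma_x(w)=0$;
- **(C2)** $\lambda_{\min}(A(w))\ge-\gamma_x(w)^{1/2}$ for every unit vector $w$.

The two conditions imply that $\{w:A(w)\succeq0\}$ equals the inner normal cone $\mathcal N_x=\{w:\gamma_x(w)=0\}$. A constant factor on the right of (C2) can be absorbed by rescaling $A$, and this factor may depend on $x$ arbitrarily. Certificates can be enlarged by padding with zeros.

At an interior point, a small multiple of $\operatorname{diag}(w,-w)$ is a certificate. For the simplex, one can take a multiple of $\operatorname{diag}(w)-\langle w,x\rangle I$, whose least eigenvalue is $-\gamma_x(w)$.

**Theorem 1.** *Let $K$ be a semialgebraic convex body. The following are equivalent.*

1. *$K$ has a $C^4$ parametrization, by a manifold that need not be compact, which maps second-order stationary points to stationary points for every linear $f$.*
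2. *There is an $m$ such that every point of $K$ has a certificate of size $m$.*
3. *$K$ has a benign Nash parametrization by a sphere.*

*The implication $1\Rightarrow2$ holds for every convex body, semialgebraic or not.*

The implication $3\Rightarrow1$ is immediate. We prove $1\Rightarrow2$ here and $2\Rightarrow3$ in Section 4.

*Proof of $1\Rightarrow2$.* Fix $x\in K$. Take a chart centered at a preimage of $x$ whose domain contains the closed unit ball, and set $g_w(u)=\langle w,\varphi(u)-x\rangle$. The pencil

$$A(w)=\operatorname{diag}(\nabla g_w(0))\oplus\operatorname{diag}(-\nabla g_w(0))\oplus\nabla^2g_w(0)$$

has size $3\dim\mathcal M$. If $A(w)\succeq0$, then $0$ is second-order stationary for $g_w$. Hence (C1) holds.

Let $\|w\|=1$ and $\gamma=\gamma_x(w)$, so that $g_w\ge-\gamma$. For unit $v$ and $0<\sigma\le1$, Taylor's theorem gives

$$-\gamma\le g_w(\sigma v)\le\sigma\langle\nabla g_w(0),v\rangle+C\sigma^2,$$

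$$-2\gamma\le g_w(\sigma v)+g_w(-\sigma v)\le\sigma^2v^\top\nabla^2g_w(0)v+C\sigma^4, \tag{1}$$

with $C$ independent of $w$, $v$ and $\sigma$. Note that $\gamma\le\operatorname{diam}K$. Take $\sigma=(\gamma/\operatorname{diam}K)^{1/2}$ in the first inequality and $\sigma=(\gamma/\operatorname{diam}K)^{1/4}$ in the second. If $\gamma=0$, let $\sigma\to0$ instead. We obtain $\lambda_{\min}(A(w))\ge-C'\sqrt\gamma$, so a positive multiple of $A$ is a certificate. ∎

## 4 Constructing the Parametrization

Assume condition 2 of Theorem 1. After a translation and a dilation, we may assume $B\subset K$. For unit $w$ we then have

$$\min_{x'\in K}\langle w,x'\rangle\le-1,\qquad\text{equivalently}\qquad-\langle w,x\rangle\ge1-\gamma_x(w). \tag{2}$$

The parametrization will be a slightly perturbed convex combination of finitely many maps, called atoms. At each parameter value, an atom either tests optimality through a certificate or lies in the interior of $K$. In the second case there is room for the perturbation. We design it so that stationarity forces an atom of zero weight to a nearly optimal position, and then shifting weight to that atom gives descent.

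### 4.1 Atoms

**Lemma 1.** *There is a continuous semialgebraic map $x\mapsto A_x$ on $K$, with values in the pencils of a fixed size, such that $A_x$ is a certificate at $x$ for every $x$.*

*Proof.* By (S1) and (S2), we can choose certificates $A^0_x$ that depend semialgebraically on $x$ and are continuous on each member $S$ of a finite partition of $K$ into locally closed semialgebraic sets.

Fix $S$. The set $\bar S\setminus S$ is closed. Define

$$A^1_x=\frac{\min\{1,\operatorname{dist}(x,\bar S\setminus S)\}}{1+\|A_x^0\|}\,A^0_x\quad(x\in S),\qquad A^1_x=0\quad(x\in\bar S\setminus S),$$

where the numerator is $1$ if $S$ is closed. This family is continuous on $\bar S$. It satisfies (C2) on $\bar S$ and (C1) on $S$. Extend it to $K$ by (S3). The amount by which the extension violates (C2) is

$$e(x)=\max\Big\{0,\ \max_{\|w\|=1}\big(-\lambda_{\min}(A^1_x(w))-\gamma_x(w)^{1/2}\big)\Big\}.$$

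This function is continuous and semialgebraic, and it vanishes on $\bar S$. Put $A^2_x(w)=A^1_x(w)-e(x)\langle w,x\rangle I$. For unit $w$, (2) gives

$$\lambda_{\min}(A^2_x(w))\ge-\gamma_x(w)^{1/2}-e(x)\gamma_x(w)\ge-C\gamma_x(w)^{1/2},$$

because $e$ and $\gamma$ are bounded. Thus $A^2_x/C$ satisfies (C2) on all of $K$ and (C1) on $S$. Let $A_x$ be the direct sum of these pencils over all $S$. ∎

The graph of $x\mapsto A_x$ is compact and semialgebraic. By (S5), it is the union of the images of finitely many Nash maps

$$[0,1]^k\ni a\longmapsto\big(x_i(a),A_{x_i(a)}\big).$$

Let $\mathcal U=\{U\succeq0:\operatorname{tr}U\le1\}$, where the matrices have the same size as $A_x$. The *atoms* are the Nash maps

$$\psi_i(a,U)=\Big(1-\frac{\tau^2}{2}\Big)x_i(a)+\frac12A_{x_i(a)}^*U,\qquad\tau=\operatorname{tr}U, \tag{3}$$

defined on $[0,1]^k\times\mathcal U$.

**Lemma 2.** *The atoms have the following properties.*

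1. *The ball of radius $\tau^2/6$ about $\psi_i(a,U)$ is contained in $K$.*
2. *If $U=0$ is stationary for $U\mapsto\langle w,\psi_i(a,U)\rangle$ on $\mathcal U$, then $\gamma_{x_i(a)}(w)=0$.*
3. *The points $\psi_i(a,0)=x_i(a)$ cover $K$.*

*Proof.* Let $\|w\|=1$ and $\gamma=\gamma_{x_i(a)}(w)$. By (2) and (C2),

$$\langle w,\psi_i(a,U)\rangle-\min_{x'\in K}\langle w,x'\rangle\ \ge\ \frac\gamma2+\frac{\tau^2}2-\frac{\tau\sqrt\gamma}2\ \ge\ \frac{\tau^2}6. \tag{4}$$

Since this holds for every unit $w$, the first claim follows. Stationarity at $U=0$ means that $\operatorname{tr}(A_{x_i(a)}(w)U)\ge0$ for all $U\in\mathcal U$, so the second claim follows from (C1). The third holds by construction. ∎

### 4.2 Finding a minimizer through stationarity conditions

The next lemma encodes linear minimization over $K$ in a triangular system of one-variable stationarity conditions. It rests on the classical isolation of the real roots of a polynomial by the roots of its derivatives.

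A *candidate* is a pair $(i,\zeta)$, where $i$ indexes an atom and $\zeta$ is a polynomial map from a cube $[0,1]^M$ to $[0,1]^k$.

**Lemma 3.** *There are polynomials $h_l(t,s_1,\dots,s_l)$, for $l=1,\dots,M$, and a finite set of candidates in which every index $i$ occurs, with the following property. Let $t\in\mathbb R^n$ be a unit vector and let $s\in[0,1]^M$. Suppose that each $s_l$ is stationary for $h_l(t,s_1,\dots,s_{l-1},\cdot)$ on $[0,1]$. Then $\gamma_{x_i(\zeta(s))}(t)=0$ for some candidate $(i,\zeta)$.*

*Proof.* By (S2), there is a semialgebraic map $t\mapsto(i(t),a(t))$ on the unit sphere such that $x_{i(t)}(a(t))$ minimizes $\langle t,\cdot\rangle$ over $K$. The graph of each coordinate of $a(t)$ is described by the signs of finitely many polynomials $P(t,\xi)$, with $\xi\in\mathbb R$. Let $\mathcal P$ be the set of all these polynomials.

For each $t$, every coordinate of $a(t)$ is a root of some $P(t,\cdot)\not\equiv0$ with $P\in\mathcal P$. Otherwise all the signs would be locally constant in $\xi$ near that coordinate, and its graph would contain a vertical interval.

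Fix $P\in\mathcal P$, of degree at most $d$ in $\xi$, and write $P^{(q)}=\partial_\xi^qP$. We build lists $\mathcal L_d\subset\dots\subset\mathcal L_0$ of polynomials in $s$, starting with $\mathcal L_d=\{0,1\}$. Given $\mathcal L_{q+1}$, introduce a new variable $s_l$ for each ordered pair $(b,b')$ of its entries. Add $b+s_l(b'-b)$ to the list, and set

$$h_l=\int_0^{s_l}P^{(q)}\big(t,b+\sigma(b'-b)\big)\,d\sigma .$$

The enlarged list is $\mathcal L_q$. Every entry takes values in $[0,1]$ when $s$ lies in the cube.

Let $(t,s)$ satisfy the hypothesis. We claim that, if $P^{(q)}(t,\cdot)\not\equiv0$, all its roots in $[0,1]$ occur among the values of $\mathcal L_q$ at $s$. For $q=d$ there are no such roots. Proceed by downward induction, and let $\xi\in[0,1]$ be a root of $P^{(q)}(t,\cdot)\not\equiv0$ that is not a value of $\mathcal L_{q+1}$. Since $P^{(q)}(t,\cdot)$ is nonconstant, $P^{(q+1)}(t,\cdot)\not\equiv0$.

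Consider the nearest values of $\mathcal L_{q+1}$ on the two sides of $\xi$. By induction, $P^{(q)}(t,\cdot)$ is strictly monotone between them. Label them $b,b'$ so that

$$P^{(q)}(t,b)<0<P^{(q)}(t,b').$$

For the corresponding variable $s_l$, neither $0$ nor $1$ is stationary. Hence $\partial h_l/\partial s_l=0$, which forces $b+s_l(b'-b)=\xi$. This proves the claim.

Carry out this construction for every $P\in\mathcal P$, numbering the variables in order of creation. As candidates, take all pairs $(i,\zeta)$ in which $\zeta$ is a $k$-tuple of entries of the resulting lists. One of them satisfies $i=i(t)$ and $\zeta(s)=a(t)$. ∎

We need a stable form of this lemma. Define

$$r(t,s)=\sum_{l=1}^M\Big|s_l-\operatorname{Proj}_{[0,1]}\Big(s_l-\frac{\partial h_l}{\partial s_l}(t,s)\Big)\Big|,\qquad G(w,s)=\min_{(i,\zeta)}\gamma_{x_i(\zeta(s))}(w).$$

Consider the compact set of triples $(w,t,s)$ with $\|w\|=1$, $t\in B$ and $s\in[0,1]^M$. By Lemma 3, $G$ vanishes wherever $\|t-w\|+r(t,s)$ does. By (S4), there are $N\ge1$ and $C_0>0$ such that, on this set,

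$$G(w,s)^N\le C_0\big(\|t-w\|+r(t,s)\big). \tag{5}$$

### 4.3 Mixing the atoms

List every candidate $n+2$ times, obtaining $(i_j,\zeta_j)$ for $j=1,\dots,J$. Our variables are a weight vector $\lambda\in\Delta_J$ and

$$y=\big(t,s,(a_j,U_j)_{j\le J}\big)\in D:=B\times[0,1]^M\times\big([0,1]^k\times\mathcal U\big)^J .$$

Write $\tau_j=\operatorname{tr}U_j$ and $\Psi_j=\psi_{i_j}(a_j,U_j)$. For a constant $c\in(0,1]$, to be chosen small, set

$$h_{M+1}=\sum_{j=1}^J\big(\|a_j-\zeta_j(s)\|^2+\tau_j^2\big),\qquad\varepsilon_j=c\,\tau_j^{2N},\qquad R_j=\varepsilon_j-\sum_{l=1}^{M+1}\varepsilon_j^{\,l+1}h_l .$$

Define the Nash map

$$\Phi(\lambda,y)=\sum_{j=1}^J\lambda_j\Psi_j-\Big(\sum_{j=1}^J\lambda_j^2R_j\Big)t. \tag{6}$$

The $h_l$ are bounded on $D$. For small $c$ we therefore have

$$\varepsilon_j/2\le R_j\le2\varepsilon_j\le\tau_j^2/24 . \tag{7}$$

By Lemma 2, each $\Psi_j-\lambda_jR_jt$ lies in $K$. Since $\Phi$ is a convex combination of these points, it takes values in $K$. Taking $\lambda$ to be a vertex and all $U_j=0$ shows that $\Phi$ is onto.

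Call $j$ *active* if $\lambda_j>0$, and *idle* otherwise.

**Proposition 1.** *For sufficiently small $c$, the following holds for every $C^2$ function $f$. Let $(\lambda,y)$ be stationary for $F=f\circ\Phi$ on $\Delta_J\times D$. Suppose that at least one of these conditions holds:*

- *(i) $\nabla_tF=0$;*
- *(ii) $u^\top\nabla^2_{\lambda}F\,u\ge0$ for every $u$ supported on the active indices with $\sum_ju_j=0$.*

*Then $\Phi(\lambda,y)$ is stationary for (P).*

*Proof.* Let $w=\nabla f(\Phi(\lambda,y))$. If $w=0$ we are done. Otherwise, rescale $f$ so that $\|w\|=1$. With $w$ held fixed, $(\lambda,y)$ is stationary for

$$L=\langle w,\Phi\rangle=\sum_j\lambda_j\langle w,\Psi_j\rangle-\langle w,t\rangle\sum_j\lambda_j^2R_j .$$

Let $\delta_j=\gamma_{\Psi_j}(w)$. Lemma 2 gives $\delta_j\ge\tau_j^2/6$. Up to an additive constant independent of $j$,

$$\frac{\partial L}{\partial\lambda_j}=\delta_j-2\lambda_jR_j\langle w,t\rangle .$$

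By (7), the right side is at least $\delta_j/2$. It equals $\delta_j$ if $j$ is idle or $\tau_j=0$. Stationarity in $\lambda$ says that active indices minimize this expression. Consequently,

$$\frac{\tau_j^2}{12}\le\frac{\delta_j}2\le\delta_{j'}\qquad\text{whenever $j$ is active and either $j'$ is idle or $\tau_{j'}=0$.} \tag{8}$$

**Case 1: some active $j'$ has $\tau_{j'}=0$.** Apart from $\Psi_{j'}$, the variable $U_{j'}$ enters $L$ only through $\tau_{j'}^2$, whose derivative vanishes at $U_{j'}=0$. Hence $U_{j'}=0$ is stationary for $\langle w,\Psi_{j'}\rangle$, and Lemma 2 gives $\delta_{j'}=0$.

By (8), every active $j$ has $\delta_j=\tau_j=0$, and thus $R_j=0$. So $\Phi(\lambda,y)$ is a convex combination of minimizers of $\langle w,\cdot\rangle$ over $K$. It is therefore stationary for (P).

**Case 2: every active $j$ has $\tau_j>0$.** We show that this case cannot occur. Let $\bar\tau$ be the largest $\tau_j$ over active $j$, and let $\varepsilon=c\bar\tau^{2N}\le c$. Put

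$$W_l=\sum_j\lambda_j^2\varepsilon_j^{\,l+1},\qquad l=0,\dots,M+1 .$$

Then

$$0<W_{l+1}\le\varepsilon W_l,\qquad\sum_j\lambda_j^2R_j=W_0-\sum_{l=1}^{M+1}W_lh_l .$$

The $W_l$ do not depend on $t$, on $s$, or on the variables of idle atoms. Below, the constants in $O(\cdot)$ are independent of $c$, $f$ and $(\lambda,y)$.

*Step 1: $t$ is close to $w$.* We have

$$\nabla_tL=-W_0\big(w+O(\varepsilon)\big).$$

For small $c$ this vector is nonzero, so (i) fails and (ii) holds. Stationarity on $B$ forces $t=-\nabla_tL/\|\nabla_tL\|$. Thus $\|t-w\|=O(\varepsilon)$, and $\langle w,t\rangle>0$ for small $c$.

*Step 2: some candidate is nearly optimal.* The polynomials $h_1,\dots,h_{l-1}$ do not involve $s_l$. Hence

$$\frac{\partial L}{\partial s_l}=\langle w,t\rangle W_l\Big(\frac{\partial h_l}{\partial s_l}+O(\varepsilon)\Big).$$

The factor in front is positive, and projection onto $[0,1]$ is nonexpansive. Stationarity in $s$ therefore gives $r(t,s)=O(\varepsilon)$. By (5), $G(w,s)^N\le C_1c\bar\tau^{2N}$ with $C_1$ independent of $c$. We require $C_1c<12^{-N}$, and obtain

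$$G(w,s)<\bar\tau^2/12 . \tag{9}$$

*Step 3: at most $n+1$ indices are active.* Otherwise, there is a nonzero $u$ supported on the active indices that solves the $n+1$ linear equations

$$\sum_ju_j=0,\qquad D_\lambda\Phi[u]=0.$$

For this $u$, the term containing $\nabla^2f$ drops out of the chain rule. What remains is

$$u^\top\nabla_\lambda^2F\,u=\langle w,D^2_\lambda\Phi[u,u]\rangle=-2\langle w,t\rangle\sum_ju_j^2R_j<0 .$$

This contradicts (ii).

*Step 4: an idle atom gives descent.* The candidate attaining $G(w,s)$ has $n+2$ copies, so one copy $j'$ is idle. The variables $(a_{j'},U_{j'})$ enter $L$ only through

$$\langle w,t\rangle W_{M+1}\big(\|a_{j'}-\zeta_{j'}(s)\|^2+\tau_{j'}^2\big).$$

This is a convex function of $(a_{j'},U_{j'})$, and its only minimizer is $(\zeta_{j'}(s),0)$. Stationarity thus gives $\Psi_{j'}=x_{i_{j'}}(\zeta_{j'}(s))$. By (9), $\delta_{j'}<\bar\tau^2/12$. This contradicts (8) for an active $j$ with $\tau_j=\bar\tau$. ∎

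### 4.4 Passing to the sphere

It remains to cover $\Delta_J\times D$ by a single sphere while retaining the alternative (i) or (ii).

**Lemma 4.** *There is a polynomial map $\Theta$ from a sphere onto $\Delta_J\times D$ with the following property. Let $F$ be $C^1$ near $\Delta_J\times D$ and $C^2$ in $\lambda$ for fixed $y$, and suppose that $F\circ\Theta$ is $C^2$. If $z$ is second-order stationary for $F\circ\Theta$, then $\Theta(z)$ is stationary for $F$ and satisfies (i) or (ii).*

*Proof.* We first parametrize $D$. Let $\mathcal X_d$ be the set of positive semidefinite $d\times d$ matrices of trace one. Each factor of $D$ is a linear image of some $\mathcal X_d$:

- for $[0,1]$, take a diagonal entry;
- for $\mathcal U$, delete the last row and column;
- for $B$, take twice the off-diagonal part of the first column, with $d=n+1$.

Partial traces map $\mathcal X_{dd'}$ linearly onto $\mathcal X_d\times\mathcal X_{d'}$. Hence $D=\Pi(\mathcal X_d)$ for some $d$ and some linear map $\Pi$.

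For $Y\in\mathbb R^{d\times(d+1)}$, let $Q(Y)=\Pi(YY^\top)$. This map sends the Frobenius unit sphere onto $D$. Given $Y$ on that sphere, choose a unit vector $b$ with $Yb=0$. For any unit $u\in\mathbb R^d$, the curve $Y_\sigma=\cos\sigma\,Y+\sin\sigma\,ub^\top$ stays on the sphere, and

$$Q(Y_\sigma)=Q(Y)+\sin^2\sigma\,\big(\Pi(uu^\top)-Q(Y)\big).$$

The points $\Pi(uu^\top)$ have convex hull $D$. Expanding at $\sigma=0$ therefore shows that $Q$ maps second-order stationary points to stationary points on $D$. Only the first derivative of the objective on $D$ enters this expansion.

Next, let

$$\alpha(\eta)=1-(1-2\eta)^2(1-\eta/4),\qquad\alpha'(\eta)=\tfrac14(1-2\eta)(17-6\eta).$$

Then $\alpha(0)=0$, $\alpha(1/2)=1$, and $0<\alpha\le1$ on $(0,1]$. In particular, $\alpha(\eta)/\eta$ is a polynomial.

Fix $\lambda^\circ$ in the relative interior of $\Delta_J$ and $y^\circ$ in the interior of $D$. On the sphere $\|v\|^2+\|Y\|_F^2=1$, with $v\in\mathbb R^J$, put $\eta=\|v\|^2$ and define $\Theta(v,Y)=(\lambda,y)$ by

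$$\lambda=\lambda^\circ+\frac{\alpha(\eta)}{\eta}\big(v\odot v-\eta\lambda^\circ\big),\qquad y=y^\circ+\frac{\alpha(1-\eta)}{1-\eta}\big(Q(Y)-(1-\eta)y^\circ\big).$$

This is a polynomial map. Writing $v=\sqrt\eta\,\hat v$ and $Y=\sqrt{1-\eta}\,\hat Y$, with $\hat v$ and $\hat Y$ of unit norm, we have

$$\lambda=\lambda^\circ+\alpha(\eta)(\hat v\odot\hat v-\lambda^\circ),\qquad y=y^\circ+\alpha(1-\eta)(Q(\hat Y)-y^\circ).$$

Thus $\Theta$ takes values in $\Delta_J\times D$, and it maps the set $\{\eta=1/2\}$ onto $\Delta_J\times D$.

Let $(v,Y)$ be second-order stationary. With gradients evaluated at $\Theta(v,Y)$, put

$$\mu_1=\min_{\lambda'\in\Delta_J}\langle\nabla_\lambda F,\lambda'-\lambda^\circ\rangle\le0,\qquad\mu_2=\min_{y'\in D}\langle\nabla_yF,y'-y^\circ\rangle\le0 .$$

If $\eta>0$, vary only $\hat v$ and apply (H). This shows that $\hat v\odot\hat v$ attains $\mu_1$. If $\eta<1$, varying only $\hat Y$ shows that $Q(\hat Y)$ attains $\mu_2$.

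If $\eta=1/2$, these statements say that $(\lambda,y)$ is stationary, and (H) also gives (ii).

Suppose that $\eta\ne1/2$. If $\eta=0$, we are free to choose $\hat v$, and we choose it to attain $\mu_1$. If $\eta=1$, we likewise choose $\hat Y$ to attain $\mu_2$. With $\hat v$ and $\hat Y$ fixed, the derivative of $F\circ\Theta$ with respect to $\eta$ is

$$\alpha'(\eta)\mu_1-\alpha'(1-\eta)\mu_2 . \tag{10}$$

For $0<\eta<1$, this derivative vanishes. For $\eta=0$, it is nonnegative, by the second-order condition along $(\sin\sigma\,\hat v,\cos\sigma\,\hat Y)$. For $\eta=1$, it is nonpositive, by the condition along $(\cos\sigma\,\hat v,\sin\sigma\,\hat Y)$.

The coefficients of $\mu_1$ and $\mu_2$ in (10) are both positive when $\eta<1/2$ and both negative when $\eta>1/2$. In every case, $\mu_1=\mu_2=0$. Since $(\lambda^\circ,y^\circ)$ is a relative interior point, the derivative of $F$ vanishes along the affine hull of $\Delta_J\times D$. Hence $(\lambda,y)$ is stationary and (i) holds. ∎

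*Proof of $2\Rightarrow3$ in Theorem 1.* The map $\varphi=\Phi\circ\Theta$ is Nash and sends a sphere onto $K$. By Lemma 4 and Proposition 1, it is benign. ∎

## 5 Perturbed Riemannian Gradient Descent

Because the parametrization is semialgebraic and its domain is compact, approximate stationarity also transfers.

**Corollary 1.** *Let $\varphi$ be a benign Nash parametrization of a convex body $K$ by a sphere. There are $C,\kappa>0$, depending only on $\varphi$, with the following property. If $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$ on $K$, then for every $z$, with $x=\varphi(z)$ and $g=f\circ\varphi$,*

$$\gamma_x(\nabla f(x))\le C\Big(\|\operatorname{grad}g(z)\|+\max\{0,-\lambda_{\min}(\operatorname{Hess}g(z))\}\Big)^{\kappa}.$$

*For convex $f$, the same bound holds for $f(x)-\min_Kf$.*

*Proof.* The left side and the expression in parentheses are continuous semialgebraic functions of $(z,\nabla f(x),\nabla^2f(x))$. These triples range over a compact set, and each is realized by a quadratic $f$. Since $\varphi$ is benign, the first function vanishes wherever the second does. Apply (S4). For convex $f$, the Frank–Wolfe gap bounds the objective error. ∎

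Suppose also that $\nabla^2f$ is Lipschitz. Criscitiello and Boumal (2019) show that perturbed Riemannian gradient descent visits, with high probability, a point with gradient norm at most $\epsilon$ and least Hessian eigenvalue at least $-O(\sqrt\epsilon)$. It does so within $O(\epsilon^{-2})$ iterations, up to logarithmic factors. By Corollary 1, a gap of $\delta$ in (P) is then reached in a number of iterations polynomial in $1/\delta$. The degree and the constants depend on $\varphi$.

## 6 Extensions

### 6.1 Parametrizations with Lipschitz Hessian

A *$\theta$-certificate* is defined as in Definition 1, with exponent $\theta$ in place of $1/2$ in (C2). A map is $C^{2,1}$ if its second derivatives are locally Lipschitz.

**Theorem 2.** *For a semialgebraic convex body $K$, the following are equivalent.*

1. *$K$ has a benign $C^{2,1}$ parametrization by some manifold.*
2. *All points of $K$ have $\frac13$-certificates of a common size.*
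3. *$K$ has a benign semialgebraic $C^{2,1}$ parametrization by a sphere.*

*The implication $1\Rightarrow2$ holds for every convex body.*

*Proof.* The implication $3\Rightarrow1$ is immediate. For $1\Rightarrow2$, the remainder in (1) becomes $C\sigma^3$, and we take $\sigma=(\gamma/\operatorname{diam}K)^{1/3}$. The gradient estimate is unchanged, and $\gamma^{1/2}=O(\gamma^{1/3})$.

For $2\Rightarrow3$, the proof of Lemma 1 applies with exponent $1/3$. In (3), replace $\tau^2$ by $|\tau|^{3/2}$. Young's inequality $\tau\gamma^{1/3}\le\frac23\tau^{3/2}+\frac13\gamma$ turns (4) into

$$\frac\gamma2+\frac{\tau^{3/2}}2-\frac{\tau\gamma^{1/3}}2\ge\frac{\tau^{3/2}}6\ge\frac{\tau^2}6 .$$

The function $|\tau|^{3/2}$ is $C^1$ with zero derivative at $0$, so Lemma 2 still holds. Proposition 1 and Lemma 4 use second derivatives of $F$ only in $\lambda$. They therefore apply once we know that $\Phi\circ\Theta$ is $C^{2,1}$.

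The only nonanalytic ingredients of this map are the functions $T^{3/2}$, where $T=\tau_j\circ\Theta$. Each $T$ is smooth and nonnegative on a sphere, so Taylor's theorem gives $\|\operatorname{grad}T\|^2\le CT$. It follows that the derivatives of $(T+\sigma)^{3/2}$ up to order three are bounded uniformly for $0<\sigma\le1$. Letting $\sigma\to0$ and applying the Arzelà–Ascoli theorem shows that $T^{3/2}$ is $C^{2,1}$. ∎

### 6.2 Planar bodies

Let $K\subset\mathbb R^2$ be a semialgebraic convex body, and consider one of the two boundary arcs leaving a point $x\in\partial K$. Choose orthonormal coordinates centered at $x$, so that the tangent ray of the arc is the positive horizontal axis and $K$ lies in the upper half-plane.

Near $x$, the arc is the graph of a convex function $b(u)$, $u\ge0$. Either $b$ vanishes near $0$, or $b(u)\sim b_0u^p$ with $b_0>0$ and $p>1$. We call $p$ the *order* of the arc, with $p=\infty$ in the first case. The point $x$ is *smooth* if $\mathcal N_x$ is a ray, and is a *corner* otherwise.

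**Theorem 3.** *A planar semialgebraic convex body has a benign parametrization of the indicated class if and only if the orders of all its arcs satisfy the following bounds. When it exists, the parametrization can be taken on a sphere.*

| Class | At smooth points | At corners |
|---|---|---|
| $C^4$, $C^\infty$ or Nash | $p\ge4/3$ | $p\ge2$ |
| $C^{2,1}$ | $p\ge6/5$ | $p\ge3/2$ |

*Proof.* We determine when a boundary point $x$ has a $\theta$-certificate. For an arc of order $p$, let $q=p/(p-1)$, with $q=1$ if $p=\infty$. In the coordinates above, put $w_\sigma=(-\sigma,1)$. As $\sigma\downarrow0$,

$$\gamma_x(w_\sigma)=\max_{u\ge0}\,(\sigma u-b(u))\asymp\sigma^q,$$

where $b$ is continued along the lower boundary of $K$.

Every unit vector near $\mathcal N_x$ but outside it has the direction of $w_\sigma$ for one of the two arcs and some small $\sigma>0$. On unit vectors away from $\mathcal N_x$, the gap is bounded below. Hence a pencil with $\{w:A(w)\succeq0\}=\mathcal N_x$ can be rescaled to a $\theta$-certificate exactly when, for both arcs,

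$$\nu(\sigma):=-\lambda_{\min}(A(w_\sigma))=O(\sigma^{q\theta}). \tag{11}$$

We next bound $\nu$ from below. Write $A(w_\sigma)=A_0+\sigma A_1$. Then $A_0\succeq0$, while $A_0+\sigma A_1\not\succeq0$ for small $\sigma>0$. If the quadratic form of $A_1$ takes a negative value on $\ker A_0$, then $\nu(\sigma)\gtrsim\sigma$.

Otherwise, this form is positive semidefinite on $\ker A_0$. Let $V\subset\ker A_0$ be its null space. If $A_1V=0$, then $A_0+\sigma A_1$ vanishes on $V$ and, by a Schur complement, is positive definite on $V^\perp$ for small $\sigma>0$. This is impossible. So there is $v\in V$ with $v'=A_1v\ne0$, and

$$(v-\beta\sigma v')^\top(A_0+\sigma A_1)(v-\beta\sigma v')=\sigma^2\big(\beta^2v'^\top A_0v'-2\beta\|v'\|^2\big)+O(|\sigma|^3).$$

For small fixed $\beta>0$, the coefficient of $\sigma^2$ is negative. Thus $\nu(\sigma)\gtrsim\sigma^2$. The expression is also negative for small $\sigma<0$. This cannot happen at a corner, where $w_\sigma\in\mathcal N_x$ for such $\sigma$.

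We have shown that $\nu(\sigma)\gtrsim\sigma^2$ at smooth points and $\nu(\sigma)\gtrsim\sigma$ at corners. Both rates are attained by pencils of size two. At a corner, take the diagonal pencil formed by the two linear inequalities defining $\mathcal N_x$. At a smooth point, take

$$A(w)=\begin{pmatrix}w_2&w_1\\w_1&0\end{pmatrix}.$$

By (11), a $\theta$-certificate exists exactly when both arcs satisfy $q\theta\le2$ at a smooth point, or $q\theta\le1$ at a corner. Apply Theorems 1 and 2 with $\theta=1/2$ and $\theta=1/3$. ∎

The necessity argument at a single point uses only the asymptotic form of the arc. It therefore also applies to bodies that are not semialgebraic.

### 6.3 The $\ell_p$ and Schatten balls

**Theorem 4.** *Let $n\ge2$ and $1<p<\infty$. Let $K$ be the unit ball of the $\ell_p$ norm on $\mathbb R^n$, or of the Schatten $p$-norm on $\mathbb R^{n\times n}$.*

1. *$K$ has a benign real-analytic parametrization by a sphere if and only if $p$ is rational and $p\ge4/3$.*
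2. *If $p<4/3$, then $K$ has no benign $C^4$ parametrization by any manifold.*
3. *If $p<6/5$, then $K$ has no benign $C^{2,1}$ parametrization by any manifold. If $p\ge6/5$ is rational, it has one by a sphere.*

*Proof.* If $\varphi$ is benign onto $K$ and $\Pi$ is linear, then $\Pi\circ\varphi$ is benign onto $\Pi K$. Indeed, $x$ is stationary for $f\circ\Pi$ on $K$ exactly when $\Pi x$ is stationary for $f$ on $\Pi K$.

Keeping the first two coordinates, or the first two diagonal entries, maps $K$ onto the planar $\ell_p$ ball. That ball has arcs of order $p$ at the smooth point $(0,-1)$. The nonexistence statements for $p<4/3$ and $p<6/5$ follow from the proof of Theorem 3.

An analytic image of a sphere is subanalytic, and the boundary arcs of a compact planar subanalytic set have Puiseux expansions (Bierstone and Milman, 1988). An analytic parametrization by a sphere therefore forces $p$ to be rational.

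For existence, let $p$ be rational, so that $K$ is semialgebraic. Let $\theta\in\{1/2,1/3\}$, $q_0=2/\theta$ and $p_0=q_0/(q_0-1)$. Thus $p_0$ is $4/3$ or $6/5$. Assume $p\ge p_0$. Both norms satisfy

$$\|x+v\|_p+\|x-v\|_p\le2+C\|v\|_p^{\min\{p,2\}}\qquad\text{when }\|x\|_p=1;$$

see Ball, Carlen and Lieb (1994).

Fix $x\in\partial K$ and a Euclidean unit vector $e\in\mathcal N_x$. If $v\perp e$, then $x-v$ lies on a supporting hyperplane, so $\|x-v\|_p\ge1$. It follows that

$$\operatorname{dist}(x+v,K)\le C\|v\|^{p_0}\qquad(v\perp e,\ \|v\|\le1).$$

Write a unit vector as $w=ae+w'$ with $w'\perp e$, and take $v=-\beta\|w'\|^{q_0-2}w'$. For small fixed $\beta>0$,

$$\gamma_x(w)\ge-\langle w,v\rangle-C\|v\|^{p_0}=(\beta-C\beta^{p_0})\|w'\|^{q_0}\gtrsim\|w'\|^{q_0}. \tag{12}$$

Consider the pencil

$$A(w)=\begin{pmatrix}a&w'^\top\\w'&0\end{pmatrix}.$$

It is positive semidefinite only if $w'=0$ and $a\ge0$, so (C1) holds. For unit $w$ with $a\ge0$, (12) gives

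$$\lambda_{\min}(A(w))=\frac{a-\sqrt{a^2+4\|w'\|^2}}2\ge-2\|w'\|^2\ge-C\gamma_x(w)^\theta .$$

On the closed hemisphere $a\le0$, the gap is positive: this follows from (12) when $w'\ne0$, and $\gamma_x(-e)>0$ because $K$ has interior. By compactness, $\lambda_{\min}(A(w))\ge-C\gamma_x(w)^\theta$ holds there too, after increasing $C$.

A positive multiple of $A$ is therefore a $\theta$-certificate, and its size does not depend on $x$. Interior points have certificates as noted after Definition 1. Theorems 1 and 2 complete the proof. ∎

The $\ell_1$ and $\ell_\infty$ balls are linear images of simplices, so the Hadamard map gives them benign polynomial parametrizations. Hence the $\ell_1$ ball has a benign analytic parametrization, while the continuously differentiable balls with $1<p<4/3$ have none.

## 7 Conclusion

A compact convex semialgebraic constraint can be replaced by a sphere, through a benign analytic map, exactly when its points have certificates of bounded size. The criterion has an algebraic part, the description of normal cones by linear matrix inequalities, and a metric part, which produces the thresholds $4/3$ and $6/5$.

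Three questions remain open. Our construction gives no useful bound on the dimension of the sphere, and the least possible dimension is unknown. The map is Nash, and we do not know when a polynomial map on a sphere suffices. Finally, for nonconvex $f$ we obtain first-order stationarity in (P), whereas the Hadamard map also transfers a second-order condition. We do not know which bodies admit an analytic parametrization with that stronger property.

## Appendix A. Proof of (S5)

By the finiteness theorem (Bochnak, Coste and Roy, 1998, Theorem 2.7.2), a compact semialgebraic set is a finite union of sets of the form $\{x:P_1(x)\ge0,\dots,P_r(x)\ge0\}$. Each of these is the projection of the compact real algebraic set $\{(x,u):P_i(x)=u_i^2,\ i\le r\}$. It therefore suffices to treat a compact real algebraic set $V$, which we may take to be irreducible.

Resolution of singularities (Hironaka, 1964) gives a nonsingular real algebraic variety $V'$ and a proper regular map $V'\to V$ whose image contains all of $V$ outside an algebraic subset of smaller dimension. By properness, $V'$ is a compact Nash manifold. It is thus covered by finitely many images of closed cubes under Nash charts. Compose these charts with $V'\to V$, and treat the smaller subset by induction on dimension. Adding unused variables gives all the cubes the same dimension. ∎
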